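\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Non-Stochastic Multi-Player Multi-Armed Bandits:\\
Logarithmic Switching With Collision Information,\\ Polynomial Without}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often the players must change arms in the non-stochastic multi-player bandit problem. The known $\sqrt{T}$-regret strategies combine one fast player with slow players who are reassigned about $\sqrt{T}$ times. A player acting alone cannot switch less than this, even with full information. We prove that when collisions are announced, for any fixed numbers of players and arms, regret $O(\sqrt{T}\log T)$ is achievable while all players but one switch only $O(\log T)$ times. More generally, $\Theta(\log(T/R))$ switches are necessary and sufficient for any larger sublinear regret $R$. When collisions are not announced, every player needs $\Omega(T/R)$ switches. The two feedback models, whose optimal regrets agree up to logarithms, are thus exponentially far apart in the movement they require.
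\end{abstract}

\section{Introduction}
In the adversarial bandit problem \cite{ACFS02} with multiple plays, an agent picks $m$ out of $K$ arms in each of $T$ rounds, observes their losses, and competes with the best fixed set of $m$ arms. For $K\ge 2m$ the optimal regret is of order $\sqrt{mKT}$ \cite{ABL14}. In the multi-player version the $m$ arms are picked by $m$ separate players with no communication channel, and players who pick the same arm suffer the maximal loss.

Improving on the $T^{2/3}$ bound of \cite{ALK20}, Bubeck, Li, Peres and Sellke \cite{BLPS20} obtained regret $O(K^2\sqrt{T\log K\log T})$ for two players who are told when they collide. Their strategy has a slow player, Alice, who is reassigned about $\sqrt T$ times, and a fast player, Bob, who explores the remaining arms. Gan \cite{Gan26} recently obtained regret $O(m^{3/2}\sqrt{KT}\log^2(KmT))$ for any number of players, even without collision information. That strategy again has one fast player, and the others are reassigned $O(\sqrt{mT/K})$ times in expectation. Up to logarithms, the dependence of the regret on $T$ is therefore settled.

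In this paper we ask how slow the slow players can be. Both strategies take their $\sqrt T$ reassignments from the shrinking dartboard algorithm \cite{GVW10}, and this number looks hard to improve. A single player with a budget of $N$ switches has regret $\Omega(T/N)$ even with full information \cite{AT18}, so nothing that Bob tells Alice can reduce it. It is also impossible for everyone to be slow: for $K\ge 3m$, regret near $\sqrt T$ requires $\tilde\Omega(T^{2/3})$ switches in total \cite{DDKP14,DT24}.

We show that the answer is nevertheless $\Theta(\log T)$, and that one fast player is enough for any number of slow ones. The reason is that Bob can win back what the slow players lose. A loss sequence that keeps pushing them to move gives him a profit, and the profit allows them to react more and more reluctantly. We determine the trade-off between regret and switches up to factors depending only on $K$, and we show that our number of collisions is optimal up to such factors and logarithms. We also show that the phenomenon disappears without collision information.

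Two ideas behind the upper bound have close relatives in single-player learning. Bhaskara et al.\ \cite{BGIKM23} showed that a learner who is told the better of two sampled actions does as well as the regularized leader with one step of lookahead. The preprint \cite{Few26} uses past gains to postpone new subscriptions to experts, and obtains a polylogarithmic number of subscriptions. In our problem the slow players pay for their arms in every round, the feedback is of bandit type, and the question is already nontrivial for three arms.

\section{Model and main results}
There are $m$ labeled players and $K$ arms, with $2\le m<K$, and the horizon $T\ge3$ is known. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$ player $p$ picks an arm $a_{p,t}$, based on her randomness and her own past observations. Let $\chi_{p,t}\in\{0,1\}$ indicate that another player picks the same arm. Player $p$ suffers and observes $\max(\ell_t(a_{p,t}),\chi_{p,t})$. With \emph{collision information} she also observes $\chi_{p,t}$. The regret is
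\[
R_T=\max_{S\subset[K],\,|S|=m}\E\sum_{t=1}^T\Big(\sum_{p=1}^m\max(\ell_t(a_{p,t}),\chi_{p,t})-\sum_{i\in S}\ell_t(i)\Big).
\]
For $R\ge1$, a strategy \emph{has regret $R$} if $R_T\le R$ for every loss sequence. The number of \emph{switches} of player $p$ is
\[
N_p=|\{t\ge2: a_{p,t}\ne a_{p,t-1}\}|.
\]
All moves count, including those made to send a signal. Our upper bound uses only private randomness, while our lower bounds allow shared randomness.

\subsection{With collision information}
Our main result is the following construction.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that the following holds whenever $CK^9\sqrt T\log T\le R\le T$. With collision information and no shared randomness, there is a strategy with regret $R$ such that, for every loss sequence and with probability one:
\begin{enumerate}
\item Each player $p\le m-1$ has $N_p=O(K^{11}\log(KT/R))$.
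\item At most $O(K^{17}(T/R)\log^2T)$ rounds contain a collision.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:upper}. The gain over \cite{BLPS20,Gan26} is in how the switches depend on $T$. The powers of $K$ are much worse than theirs, and we have not optimized them.

We call player $m$ Bob and the others slow. To see where the profit comes from, take two players and three tied arms. Put Alice on arm $1$ or $2$ at random, and let Bob run Exp3 on the other two arms. Suppose that one arm now loses $d\gg\sqrt T$ while the others lose nothing. A uniformly random pair loses $2d/3$. Alice and Bob lose at most about $d/2$, whichever arm it was. The strategy builds on this as follows.
\begin{enumerate}
\item Time is cut into phases. In each phase the slow players sit on random arms, chosen according to the regularized leader at a scale $D$, and Bob runs Exp3 on the other arms.
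\item A phase ends when a gap between the $m$ leading arms and the others has changed by a fixed fraction.
\item If a gap has shrunk, Bob has made a profit, which pays for a proportional increase of $D$. Otherwise the gaps have grown. The scale and the gaps each have room for only $O(\log T)$ doublings.
\end{enumerate}
Three difficulties have to be resolved.
\begin{enumerate}
\item Bob alone must be able to shift the team's marginal distribution in every feasible direction. This is delicate when some marginals are close to $0$ or $1$.
\item The end of a phase must be independent of where the slow players sit. We follow the idea of \cite{BLPS20}, also used in \cite{Gan26}, of recording losses so that the estimates reveal nothing about these positions. Exploration is expensive when Bob has to leave a far leading arm to do it, so he should rarely be responsible for such an arm. Yet he must be responsible often enough to profit when that arm falls back.
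\item A slow player can speak only by moving, so she can send only $O(\log T)$ messages in the whole game. The test that ends a phase must be one that she can run by listening.
\end{enumerate}

The number of switches in Theorem \ref{thm:upper} has the right order in $T$ and $R$, and a polynomial dependence on the number of players is unavoidable. Write $\beta=1-m/K$.

\begin{theorem}\label{thm:lower}
Every strategy with regret $R$, even a centralized one with full information, satisfies the following.
\begin{enumerate}
\item For each player $p$ there is a loss sequence on which
$\E N_p\ge\frac\beta2\big\lfloor\log_{8m}\frac{\beta T}{5R}\big\rfloor$.
\item If $K\ge 2m$, then for any $m-1$ players there is a loss sequence on which their expected total number of switches is at least
\[
\frac{m^2\lfloor\log_2(K/m)\rfloor}{80}\Big\lfloor\log_8\frac{T}{16R+K^2}\Big\rfloor .
\]
\end{enumerate}
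\end{theorem}

This is proved in Section \ref{sec:lower}. For fixed $K$ and $CK^9\sqrt T\log T\le R=o(T)$, the optimal number of switches of a slow player is therefore $\Theta(\log(T/R))$.

\subsection{Without collision information}
Our slow players learn about the other arms through announced collisions. Without these announcements they have to go and look.

\begin{theorem}\label{thm:without}
Without collision information, consider any strategy with regret $R$. On the sequence where all losses equal $1$, every player $p$ has $\E N_p\ge\frac12\lfloor\beta T/(3R)\rfloor$.
\end{theorem}

The short proof is in Section \ref{sec:without}. For fixed $K$, regret $\tilde O(\sqrt T)$ is achievable in both feedback models \cite{Gan26}. The slowest player needs $\Theta(\log T)$ switches in one and $\tilde\Omega(\sqrt T)$ in the other.

\subsection{The number of collisions}
The number of collisions cannot be reduced along with the number of switches. The next result shows that, for fixed $K$, the second item of Theorem \ref{thm:upper} is optimal up to a factor $O(\log^2T)$ among strategies in which some player switches $o(T/R)$ times.

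\begin{proposition}\label{prop:collisions}
With collision information, for every strategy with regret $R$ and every player $p$, there is a loss sequence on which $\E\big[N_p+\sum_t\chi_{p,t}\big]\ge\frac14\lfloor T/(3KR)\rfloor$.
\end{proposition}

\begin{proof}
Cut time into $\lfloor T/d\rfloor$ blocks of length $d=\lfloor 2KR\rfloor+1\le3KR$. In block $j$ give all arms the same loss $z_j$, where the $z_j$ are independent fair bits. Leftover rounds have loss $0$.

Fix $j$. For $z\in\{0,1\}$, let $E_z$ be the event that, in the run with $z_j=z$, player $p$ stays on one arm and has no collision throughout block $j$. Both events are determined by the players' randomness and $z_1,\dots,z_{j-1}$. So is the arm $a$ that $p$ plays in the first round of the block.

Now modify block $j$ so that a uniformly random arm $a^*$ has loss $1$ and all others have loss $0$. Suppose that $E_0\cap E_1$ holds and $a^*=a$. By induction over the rounds of the block, $p$ has the same history as in the run with $z_j=1$, and the other players have the same histories as in the run with $z_j=0$. Indeed $p$ stays on $a$ in both runs, and the others never visit $a$ in the second one. So $p$ loses $d$ in this block.

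Against a set avoiding $a^*$, no round has negative regret. Hence $R\ge d\,\P(E_0\cap E_1)/K$, which gives $\P(E_0^c)+\P(E_1^c)>1/2$. On the original random sequence, $p$ thus switches or collides in block $j$ with probability more than $1/4$. Sum over $j$ and fix a suitable realization of the bits.
\end{proof}

\subsection{Open problems}
\begin{enumerate}
\item Our bounds do not match in $K$. Can two players have regret $\tilde O(\sqrt{KT})$ while one of them switches $O(\log K\log T)$ times in expectation?
\item We prove no upper bound matching Theorem \ref{thm:without}. The slow players of \cite{Gan26} have the right number of reassignments, but they also move while waiting for messages.
\item For fixed $K$, is regret exactly $O(\sqrt T)$ compatible with $O(\log T)$ switches?
\end{enumerate}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
We may assume that the losses lie in $\{0,1\}$. Otherwise each player privately replaces an observed loss $v$ by a $\mathrm{Ber}(v)$ variable. Each entry $\ell_t(i)$ is seen by at most one player, so this amounts to playing against a random binary sequence with mean $\ell$.

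We first allow two extra resources. The players share independent uniform variables $\omega=(\omega_1,\dots,\omega_T)$, and they can exchange messages during \emph{pauses}. A pause consumes rounds of the game. There are three kinds (the opening, tests, and handovers), and the length of each kind depends only on $m,K,T$. Section \ref{sec:comm} implements the pauses with collisions, and Section \ref{sec:seed} removes $\omega$.

\subsection{Notation}
For $v\in\mathbb R^K$ and $U\subset[K]$, write $v(U)=\sum_{i\in U}v_i$, and let $\one_U$ be the indicator vector of $U$. Set
\[
\cX=\{x\in[0,1]^K: x([K])=m\},\qquad \kappa=\frac1{4K^4},\qquad \epsilon=\frac{\kappa}{72}.
\]
A \emph{state} is a pair $(L,D)$, where $L\in\mathbb R^K$ is a vector of estimated cumulative losses and $D>0$ is a scale. Define
\[
\Phi(L,D)=\min_{x\in\cX}\ \langle x,L\rangle+\frac D2\|x\|_2^2,
\]
and let $x$ denote the minimizer. Moving mass from $k$ to $i$ cannot improve $x$, so
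\begin{equation}\label{eq:opt}
x_i<1\text{ and }x_k>0\quad\Longrightarrow\quad L_i+Dx_i\ge L_k+Dx_k .
\end{equation}

Whenever a state is fixed, we relabel the arms so that $L_1\le\dots\le L_K$, breaking ties by the original labels. We call $r=m+1$ the \emph{reference arm}. For $i\le m<k$ we define the \emph{gaps}
\[
s_{ik}=D+L_k-L_i,\qquad s_i=s_{ir},\qquad s_k=s_{mk}.
\]
Thus $D\le s_r=s_m\le s_a$ for every arm $a$, and $\max(s_i,s_k)\le s_{ik}$.

\begin{lemma}\label{lem:basic}
One has $x_1\ge\dots\ge x_K$, $x_m\ge1/K$ and $x_r\le1-1/K$. Moreover, if $x_a\ne\one\{a\le m\}$ then $s_a<2D$.
\end{lemma}

\begin{proof}
If $i<k$ and $x_i<x_k$, then \eqref{eq:opt} fails. So $x$ is nonincreasing. The next two bounds follow from $x_m+\dots+x_K\ge1$ and $(m+1)x_{m+1}\le m$. Finally suppose $x_a\ne\one\{a\le m\}$. Since $x([K])=m$, arm $a$ belongs to a pair $i\le m<k$ with $x_i<1$ and $x_k>0$. Then \eqref{eq:opt} gives $L_k-L_i<D$, so $s_a\le s_{ik}<2D$.
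\end{proof}

\subsection{Placing the slow players}
Fix a state, and consider the following neighborhood of $x$:
\[
\cY=\{y\in\cX: |y_i-x_i|\le\kappa D/s_i\text{ for all }i\}.
\]
One random placement of the slow players lets Bob realize every point of $\cY$.

\begin{lemma}\label{lem:cover}
There is a distribution $\mu$ on subsets of $[K]\setminus\{r\}$ of size $m-1$, depending only on the state, with the following property. For every $y\in\cY$ there is a random pair $(A,b)$ with $A\sim\mu$ and $b\in[K]\setminus A$ such that
\[
\E\,\one_{A\cup\{b\}}=y\qquad\text{and}\qquad \P(b=i)\le 3s_r/s_i\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Let $\gamma=1/(2K^2)$, and split the arms into
\[
H=\{i:x_i\ge1-\gamma\},\qquad Z=\{r\}\cup\{i:x_i\le\gamma\},\qquad G=[K]\setminus(H\cup Z).
\]
By Lemma \ref{lem:basic} we have $H\subset[m]$, every $i\in G$ has $s_i<2D$, and
\begin{equation}\label{eq:room}
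x(Z)+\sum_{i\in H}(1-x_i)\le1-\frac1K+K\gamma=1-\frac1{2K}.
\end{equation}

\paragraph{Step 1: the distribution.} We draw a set $S$ by systematic sampling \cite{Mad49}. Tile $[0,m)$ by half-open intervals of lengths $x_i$. Place the arms of $Z$ first, then those of $G$ in uniformly random order, then those of $H$. Draw $\theta$ uniformly in $[0,1)$, and let $S$ consist of the arms whose intervals meet $\theta+\mathbb Z$. Then $|S|=m$ and $\E\one_S=x$. By \eqref{eq:room}, $Z$ fills an interval of length less than $1$ and $H$ fills one of length more than $|H|-1$. Hence we always have
\begin{equation}\label{eq:atmostone}
|S\cap Z|\le1,\qquad|H\setminus S|\le1.
\end{equation}
Define the set of \emph{eligible} arms to be
\[
\begin{cases}
S\cap Z&\text{if }S\cap Z\ne\emptyset,\\
S\setminus H&\text{if }S\cap Z=\emptyset\text{ and }H\not\subset S,\\
S&\text{if }S\cap Z=\emptyset\text{ and }H\subset S.
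\end{cases}
\]
It is nonempty because $|H|\le m$. Pick an eligible arm $b_0$ with probability proportional to $1/s_{b_0}$, and let $\mu$ be the law of $A=S\setminus\{b_0\}$. By \eqref{eq:atmostone}, $A$ avoids $Z$, and in particular $r\notin A$. Given $S$, an eligible arm $i$ is picked with probability at least $D/(Ks_i)$.

\paragraph{Step 2: Bob's marginal.} Let $q^0$ be the law of $b_0$. For $y\in\cY$ put
\[
q=y-\E\one_A=q^0+y-x .
\]
Its coordinates sum to $1$. We claim that $0\le q_i\le3s_r/s_i$.

If $i\in Z$ then $q_i=y_i\ge0$. An arm $i\in H$ is eligible with probability at least $1/(2K)$, by \eqref{eq:room}. An arm $i\in G$ is eligible if it comes first in $G$ and $\theta\in[x(Z),x(Z)+\gamma)$, which has probability at least $\gamma/K$. In both cases $q_i^0\ge\gamma D/(K^2s_i)=2\kappa D/s_i$, so $q_i\ge0$.

For the upper bound it suffices to show $q_i^0\le2s_r/s_i$, and we may assume $s_i>2s_r$. Then $x_i\in\{0,1\}$ by Lemma \ref{lem:basic}. If $x_i=0$ then $q_i^0=0$. If $x_i=1$, then $i$ is eligible only when all of $S$ is. The set $S$ contains some arm $k\ge m$. Either $k=m$, or $k>m$ and $x_k>0$, and in both cases $s_k\le2s_r$. So $i$ is picked with probability at most $s_k/s_i\le2s_r/s_i$.

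\paragraph{Step 3: the coupling.} It remains to couple $A\sim\mu$ with $b\sim q$ so that $b\notin A$. By the weighted form of Hall's theorem, this is possible if $q(U)\le\P(U\not\subset A)$ for every $U\subset[K]$. If $U$ meets $Z$, the right side equals $1$. So let $U\subset H\cup G$. Since
\[
\P(U\not\subset A)=q^0(U)+\P(U\not\subset S,\ b_0\notin U),
\]
we have to show that
\begin{equation}\label{eq:hall}
y(U)-x(U)\le\P(U\not\subset S,\ b_0\notin U).
\end{equation}
Note that the left side is at most $K\kappa=\gamma/(2K)$.

\emph{Case 1: $U\subset H$.} If $U\not\subset S$ then $b_0\notin H$. By \eqref{eq:atmostone}, the right side of \eqref{eq:hall} therefore equals $\sum_{i\in U}(1-x_i)$. This suffices because $y_i\le1$.

\emph{Case 2: $U$ contains an arm $k\in G$, and $|U\cup H|\le m$.} With probability at least $\gamma$ we have $k\notin S$. On this event, if $S$ meets $Z$ then $b_0\notin U$. If it does not, then by cardinality $S$ contains an arm of $G\setminus U$. That arm is eligible and is picked with probability at least $1/(2K)$. So the right side of \eqref{eq:hall} is at least $\gamma/(2K)$.

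\emph{Case 3: $U$ contains an arm $k\in G$, and $|U\cup H|>m$.} Suppose $r\in S$. Then $b_0=r\notin U$, and $S$ misses at least two arms of $U\cup H$. At most one of them is in $H$, so $U\not\subset S$. The right side of \eqref{eq:hall} is thus at least $x_r$. Moreover
\[
Kx_r\ge\sum_{i>m}x_i=\sum_{i\le m}(1-x_i)\ge\min(x_k,1-x_k)\ge\gamma.\qedhere
\]
\end{proof}

\subsection{The strategy}
Set
\[
D_0=\frac R{4K},\qquad J=1+\Big\lfloor\frac{20K^3}{\kappa\epsilon}\log\frac{3K^2T^2}{\epsilon D_0^2}\Big\rfloor,\qquad\tau=\Big\lfloor\frac{\epsilon D_0}{J}\Big\rfloor .
\]
The assumption on $R$ implies $K^{18}\le T$. Hence $\epsilon D_0/J=\Omega(R/(K^{16}\log T))$, which is at least $1$ when $C$ is large. We record that
\begin{equation}\label{eq:params}
K\le J=O(K^{11}\log(KT/R))=O(K^{11}\log T),\qquad T/\tau=O(K^{16}(T/R)\log T).
\end{equation}

After an opening pause the players run at most $J$ phases, starting from the state $(0,D_0)$. A phase starts from a state $(L,D)$ known to everyone. Its rounds outside pauses are called \emph{ordinary}. It proceeds as follows.
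\begin{enumerate}
\item The slow players move to the arms of a set $A\sim\mu$, which Bob has drawn privately and sent to them in the preceding pause. Each arm $i$ gets a rate $\xi_i=D/(Js_i)$ and a counter $c_i=0$. The counter is kept by the slow player on $i$ if $i\in A$, and by Bob otherwise. We write $\Delta_i=c_i/\xi_i$.
\item In an ordinary round $t$, everyone uses $\omega_t$ to draw the same $I_t\in\{0,1,\dots,K\}$, equal to each arm $i$ with probability $\xi_i$. This is possible since $\sum_i\xi_i\le K/J\le1$. The slow players stay on their arms. If $I_t\in[K]\setminus A$, Bob plays $I_t$. Otherwise he makes one step of anytime Exp3 on $[K]\setminus A$, which uses private randomness and is restarted in every phase. If $I_t\ne0$, the player on arm $I_t$ adds $\ell_t(I_t)$ to $c_{I_t}$.
\item After every $\tau$ ordinary rounds there is a test pause. The phase is \emph{complete} if
\begin{equation}\label{eq:test}
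|\Delta_i-\Delta_r|\ge\epsilon s_i\quad\text{for some arm }i.
\end{equation}
\item A complete phase ends with a handover pause, in which everyone learns all the counters. The next state is
\begin{equation}\label{eq:update}
L'=L+\Delta,\qquad D'=\Big(1+\frac{\kappa u}{2K}\Big)D,\qquad\text{where }u=\max_{i\le m<k}\frac{(\Delta_i-\Delta_k)_+}{s_{ik}}.
\end{equation}
\end{enumerate}
Here $u$ is the largest fraction by which a gap has shrunk. If phase $J$ is completed, all players freeze on their current arms for the rest of the game.

For the analysis, we also apply \eqref{eq:update} to a phase cut short by the horizon, and we regard phases that never start as empty. This defines states $(L^{(j)},D^{(j)})$ for $1\le j\le J+1$. Let $\cT_j$ be the set of ordinary rounds of phase $j$. From now on $\Delta$ denotes its value at the end of a phase, and $\Lambda=\sum_{t\in\cT_j}\ell_t$ is the corresponding true loss vector. We use three properties of the strategy.

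First, in an ordinary round there is no collision, and the loss of arm $I_t$ is recorded whatever $A$ is. So, for a fixed loss sequence, \emph{all states and all sets $\cT_j$ are functions of $\omega$ alone}. In particular $A$ still has law $\mu$ after conditioning on the whole of $\omega$.

Second, the event $t\in\cT_j$, and on this event the state of phase $j$, are determined by $\omega_1,\dots,\omega_{t-1}$. So $\Delta-\Lambda$ is a sum of martingale differences, and in the original labeling
\begin{equation}\label{eq:unbiased}
\E L^{(J+1)}=\E\sum_{j=1}^J\sum_{t\in\cT_j}\ell_t .
\end{equation}
The states take finitely many values, so there is no issue of integrability.

Third, one round changes $\Delta_i-\Delta_r$ by at most $Js_i/D$, so $\tau$ rounds change it by at most $\epsilon s_i$. Hence every phase, complete or not, satisfies $|\Delta_i-\Delta_r|\le2\epsilon s_i$ for all $i$, and
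\begin{equation}\label{eq:small}
|\Delta_i-\Delta_k|\le4\epsilon\max(s_i,s_k)\quad\text{for all arms }i,k.
\end{equation}
In particular $u\le4\epsilon$.

\subsection{A shrinking gap pays for a larger scale}
The next lemma is the be-the-leader inequality \cite{KV05} with an extra negative term, which is Bob's profit.

\begin{lemma}\label{lem:target}
In every phase there is $y\in\cY$, depending only on $\omega$, such that
\[
\langle y,\Delta\rangle\le\Phi(L',D')-\Phi(L,D)-K(D'-D).
\]
\end{lemma}

\begin{proof}
We keep the labeling of the state $(L,D)$. Let $x'$ be the minimizer for $\Phi(L',D)$. Using $x'$ as a candidate for $\Phi(L,D)$ gives
\begin{equation}\label{eq:btl}
\langle x',\Delta\rangle\le\Phi(L',D)-\Phi(L,D)\le\Phi(L',D')-\Phi(L,D).
\end{equation}
We claim that
\begin{equation}\label{eq:close}
|x'_a-x_a|\le\frac{\kappa D}{2s_a}\quad\text{for every arm }a.
\end{equation}
If $x'_a\ne\one\{a\le m\}$, then $a$ belongs to a pair $i\le m<k$ with $x'_i<1$ and $x'_k>0$. Condition \eqref{eq:opt} for $x'$ gives $s_{ik}+\Delta_k-\Delta_i<2D$. By \eqref{eq:small}, $s_a\le s_{ik}\le2D/(1-4\epsilon)\le3D$. Together with Lemma \ref{lem:basic}, this shows that $x$ and $x'$ differ only on arms $a$ with $s_a\le3D$.

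Every arm on which they differ belongs to a pair $i,k$ with $x'_i>x_i$ and $x'_k<x_k$. For such a pair, \eqref{eq:opt} gives $L_i+Dx_i\ge L_k+Dx_k$ and $L'_k+Dx'_k\ge L'_i+Dx'_i$. Adding these and using \eqref{eq:small},
\[
(x'_i-x_i)+(x_k-x'_k)\le\frac{\Delta_k-\Delta_i}{D}\le12\epsilon=\frac\kappa6 .
\]
Since $s_i,s_k\le 3D$, this proves \eqref{eq:close}.

If $u=0$, take $y=x'$. Otherwise let $i\le m<k$ attain the maximum in \eqref{eq:update}. Obtain $y$ from $x'$ by moving mass $\kappa D/(2s_{ik})$ from $i$ to $k$. By \eqref{eq:close}, $|y_a-x_a|\le\kappa D/s_a$ for all $a$. By Lemma \ref{lem:basic}, $y_i\ge1/K-\kappa\ge0$ and $y_k\le1-1/K+\kappa\le1$. So $y\in\cY$. Finally
\[
\langle x'-y,\Delta\rangle=\kappa Du/2=K(D'-D),
\]
and \eqref{eq:btl} concludes the proof.
\end{proof}

\subsection{Counting the phases}

\begin{lemma}\label{lem:count}
Phase $J$ is completed with probability at most $D_0/(KT)$.
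\end{lemma}

\begin{proof}
Let $V(L,D)=\sum_{i\le m<k}\log s_{ik}$, a sum of at most $K^2/4$ terms. Among all sets $S$ of size $m$, the sum $\sum_{i\in S,\,k\notin S}\log(D+L_k-L_i)$ is largest when $S$ holds the $m$ smallest coordinates of $L$. (The logarithm of a nonpositive number is read as $-\infty$.) Indeed, this choice minimizes every order statistic inside $S$ and maximizes every one outside. We may therefore bound $V(L',D')$ from below using the old labeling, and since $D'\ge D$,
\begin{equation}\label{eq:V}
V(L',D')-V(L,D)\ge\sum_{i\le m<k}\log(1+v_{ik}),\qquad v_{ik}=\frac{\Delta_k-\Delta_i}{s_{ik}}\in[-u,4\epsilon].
\end{equation}

Suppose that the phase is complete, with \eqref{eq:test} holding at arm $a$. If $a\le m$ then $|v_{ar}|\ge\epsilon$. If $a>m$, then one of $|\Delta_a-\Delta_m|$ and $|\Delta_r-\Delta_m|$ is at least $\epsilon s_a/2$, and $s_a=s_{ma}\ge s_{mr}$. In all cases some pair has $|v_{ik}|\ge\epsilon/2$.

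Each term of \eqref{eq:V} is at least $-2u$. If this pair has $v_{ik}\ge\epsilon/2$, its term is at least $\epsilon/4$. If it has $v_{ik}\le-\epsilon/2$, then $u\ge\epsilon/2$. Either way the sum is at least $\epsilon/4-K^2u$. On the other hand $\log(D'/D)\ge\kappa u/(4K)$. Thus
\[
W=V(L,D)+\frac{4K^3}{\kappa}\log D
\]
increases by at least $\epsilon/4$ in every complete phase.

Let $\Gamma=K^2T^2/D_0$. By \eqref{eq:unbiased} and Markov's inequality, $\|L^{(J+1)}\|_1\le\Gamma$ except with probability $D_0/(KT)$. Suppose that this bound holds and that phase $J$ is completed. Then \eqref{eq:test} gives $\epsilon D^{(J)}\le\Gamma$. So $D^{(J+1)}$ and all the gaps of the final state are at most $3\Gamma/\epsilon$. In the initial state they all equal $D_0$. Hence
\[
\frac{J\epsilon}4\le\Big(\frac{K^2}4+\frac{4K^3}\kappa\Big)\log\frac{3\Gamma}{\epsilon D_0}\le\frac{5K^3}{\kappa}\log\frac{3K^2T^2}{\epsilon D_0^2},
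\]
which contradicts the choice of $J$.
\end{proof}

\subsection{Controlling the regret}

\begin{lemma}\label{lem:regret}
Against every set $S$ of $m$ arms, the expected regret on ordinary rounds is at most
\[
KD_0+\kappa KJ\sqrt T+5K^2\sqrt{JT}.
\]
\end{lemma}

\begin{proof}
If $(X_t)$ are martingale differences for the filtration of $\omega$ and $\E X_t^2\le v$, then Cauchy--Schwarz and orthogonality give
\begin{equation}\label{eq:mart}
\E\sum_{j=1}^J\Big|\sum_{t\in\cT_j}X_t\Big|\le\Big(J\sum_{j=1}^J\E\Big(\sum_{t\in\cT_j}X_t\Big)^2\Big)^{1/2}\le\sqrt{JTv}.
\end{equation}

\paragraph{One phase.} Condition on $\omega$ and consider phase $j$. Take $y$ from Lemma \ref{lem:target}. Since $A\sim\mu$ conditionally on $\omega$, we can couple it with an auxiliary arm $b$ as in Lemma \ref{lem:cover}. Given $\omega$ and $A$, Bob runs Exp3 on a fixed sequence of at most $|\cT_j|$ loss vectors. On these rounds his expected regret against any arm outside $A$ is at most $2\sqrt{|\cT_j|K\log K}$ \cite[Theorem 3.1]{BC12}. Comparing him with $b$, the conditional expected loss of the team on $\cT_j$ is at most
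\begin{equation}\label{eq:phase}
\langle y,\Lambda\rangle+2\sqrt{|\cT_j|K\log K}+\sum_{i,k\in[K]}\P(b=i\mid\omega)\,\Big|\sum_{t\in\cT_j:\,I_t=k}(\ell_t(k)-\ell_t(i))\Big| .
\end{equation}
Over all phases, the middle terms sum to at most $2\sqrt{JTK\log K}\le2K^2\sqrt{JT}$.

\paragraph{Exploration.} The inner sum in the last term of \eqref{eq:phase} equals $\xi_k(\Delta_k-\Delta_i)-M_{ik}$, where
\[
M_{ik}=\sum_{t\in\cT_j}\ell_t(i)\Big(\one\{I_t=k\}-\frac{\xi_k}{\xi_i}\one\{I_t=i\}\Big).
\]
Put $w_{ik}=s_k/\max(s_i,s_k)$. By Lemma \ref{lem:cover}, $\P(b=i\mid\omega)\le\min(1,3s_r/s_i)\le3w_{ik}$. By \eqref{eq:small}, $w_{ik}\xi_k|\Delta_k-\Delta_i|\le4\epsilon D/J$. Since $12K^2\epsilon\le1$, the last term of \eqref{eq:phase} is at most
\[
\frac DJ+3\sum_{i,k}|w_{ik}M_{ik}| .
\]
As $\xi_k/\xi_i=s_i/s_k$, the increments of $w_{ik}M_{ik}$ are martingale differences bounded by $1$. By \eqref{eq:mart}, the expected total cost of exploration is at most $\E D^{(J+1)}+3K^2\sqrt{JT}$.

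\paragraph{Estimation.} The point $y$ depends on the outcome of the phase, but $x$ does not. Since $y\in\cY$,
\[
\langle y,\Lambda\rangle\le\langle y,\Delta\rangle+\langle x,\Lambda-\Delta\rangle+\kappa\sum_i\frac D{s_i}|\Lambda_i-\Delta_i| .
\]
The second term has mean zero. The increments of $(D/s_i)(\Lambda_i-\Delta_i)$ have conditional second moment at most $(D/s_i)^2/\xi_i=JD/s_i\le J$. By \eqref{eq:mart}, the third terms have expected sum at most $\kappa KJ\sqrt T$.

\paragraph{Telescoping.} We have $\Phi(0,D_0)\ge0$ and $\Phi(L,D)\le L(S)+mD/2$. So Lemma \ref{lem:target} bounds the sum of $\langle y,\Delta\rangle$ over all phases by
\[
L^{(J+1)}(S)+\Big(\frac m2-K\Big)D^{(J+1)}+KD_0\le L^{(J+1)}(S)-D^{(J+1)}+KD_0 .
\]
The term $-D^{(J+1)}$ cancels the one from exploration. By \eqref{eq:unbiased}, $\E L^{(J+1)}(S)$ is the expected loss of $S$ on ordinary rounds. Adding up the remaining terms proves the lemma.
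\end{proof}

\subsection{Implementing the pauses with collisions}\label{sec:comm}
We signal through deliberate collisions, as in \cite{BP19,BLPS20}, but the slow players must now hardly move. During a pause each slow player sits on her current arm unless stated otherwise. Bob knows these arms, and the reference arm $r$ is not one of them. In the opening pause player $p$ sits on arm $p$, and $r=m+1$.

\paragraph{From Bob to a slow player.} In a round reserved for her, Bob plays her arm to send $1$ and plays $r$ to send $0$. She does not move.

\paragraph{From a slow player to Bob.} Bob sits on $r$ during rounds reserved for her. She signals by visiting $r$ for one round, which costs at most two switches. To send an integer in $\{0,\dots,T\}$, she writes it with four digits in base $Q=\lfloor T^{1/4}\rfloor+1$. Each digit gets $Q$ rounds and is encoded by the time of a single visit.

\medskip
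In a test pause, Bob sends $c_r$ to every slow player. Each of them can then evaluate \eqref{eq:test} for her own arm, while Bob evaluates it for the other arms. Each slow player gets one round, in which she visits $r$ if and only if her arm satisfies \eqref{eq:test}. Bob then tells everyone whether the phase is complete. This takes $O(K\log T)$ rounds. A visit completes the phase, so each slow player makes at most one such visit per phase.

In a handover, each slow player sends her counter to Bob. He computes the next state, draws the next set $A$, and sends each slow player all $K$ counters and her new arm. This takes $O(KT^{1/4}+K^2\log T)=O(KT^{1/4})$ rounds, of which $O(K^2\log T)$ contain a collision. In the opening pause he sends the first arms in the same way.

All messages have a fixed format, so the pauses have fixed lengths as required. In each phase a slow player switches once to reach her arm, at most twice in the tests, and at most eight times in the handover. Hence
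\begin{equation}\label{eq:switches}
N_p\le11J\qquad\text{for all }p\le m-1 .
\end{equation}

\subsection{Removing the shared randomness}\label{sec:seed}
We use Newman's argument \cite{New91}, which was applied to this problem in \cite{BLPS20}. For a binary loss sequence $\ell$, let $f_\ell(\omega)\in[0,mT]$ be the expected loss of the team given $\omega$, where each non-ordinary round is charged the maximal loss $m$. Draw $n=(KT)^3$ independent copies of $\omega$. By Hoeffding's inequality, the average of $f_\ell$ over the copies exceeds $\E f_\ell+1$ with probability at most $\exp(-2n/(mT)^2)<2^{-KT}$. So there is a list of $n$ copies for which this happens for no binary $\ell$.

We make this list part of the strategy. Bob privately picks a uniform entry and sends its index during the opening pause, which then lasts $O(K\log T)$ rounds. This causes no switch of a slow player and adds at most $1$ to the regret bound.

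\subsection{Proof summary}
The bound on the switches follows from \eqref{eq:params} and \eqref{eq:switches}. Collisions occur only in pauses. There are at most $T/\tau$ tests and $J$ handovers, so by \eqref{eq:params} at most $O(K^{17}(T/R)\log^2T)$ rounds contain a collision.

Each round of a pause costs at most $m$ in regret. By Lemma \ref{lem:count}, freezing costs at most $mT\cdot D_0/(KT)\le D_0$ in expectation. With Lemma \ref{lem:regret} and \eqref{eq:params}, we obtain
\[
R_T\le(K+1)D_0+O\Big(K^8\sqrt T\log T+\frac{K^{18}T\log^2T}{R}+K^{13}T^{1/4}\log T\Big).
\]
The first term is at most $R/3$. Since $K^4\le T^{1/4}$ and $R\ge CK^9\sqrt T\log T$, the rest is $O(R/C)$. Thus $R_T\le R$ when $C$ is large enough. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
A strategy with regret $R$ also has regret at most $R$ on every prefix of a loss sequence, since the later losses can be set to zero. We use random sequences made of independent epochs of geometrically increasing lengths, followed by zeros, and we apply the regret bound at the end of each epoch. The bound holds for every realization, so the comparator may depend on the sequence. The growth of the epochs ensures that earlier profits cannot pay for the current one. It is enough to bound the number of switches on average over the sequence.

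\subsection{Every player switches logarithmically often}
Epoch $j$ has length $d_j=(8m)^{j-1}\lceil4R/\beta\rceil$. Since $d_1\le5R/\beta$, at least $\lfloor\log_{8m}(\beta T/(5R))\rfloor$ epochs fit in the game. In epoch $j$ a uniformly random set $U_j$ of $m$ arms has loss $0$, and the other arms have loss $1$.

Let $\nu_j$ be the expected number of switches of player $p$ in epoch $j$. Her arm in the first round of the epoch is independent of $U_j$, so it lies outside $U_j$ with probability $\beta$. Her expected loss in the epoch is therefore at least $(\beta-\nu_j)d_j$. The expected loss of $U_j$ over the first $j$ epochs is $m\beta\sum_{i<j}d_i\le\beta d_j/4$. Hence
\[
\Big(\frac{3\beta}4-\nu_j\Big)d_j\le R\le\frac{\beta d_j}4,
\]
so $\nu_j\ge\beta/2$. Summing over the epochs proves the first claim.

\subsection{Dependence on the number of players}
Each epoch now consists of batches of random signs, as in the single-player lower bound of \cite{AT18}. We keep the number of batches small enough that the one unrestricted player cannot make up for the others.

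Let $h=\lfloor\log_2(K/m)\rfloor$ and $n=\lfloor m/2\rfloor^2$. Form $m$ disjoint groups of $2^h$ arms, each indexed by $\{-1,1\}^h$. Leftover arms have loss $1/2$ throughout the epochs. Epoch $j$ has $h$ stages, and each stage has $n$ batches of length
\[
d_j=8^{j-1}\Big\lceil\frac{64R}{hm^2}\Big\rceil .
\]
For each batch and each group we draw an independent uniform sign $\sigma$. If the batch lies in stage $a$, then arm $v$ of that group has loss $(1+\sigma v_a)/2$ throughout the batch. The first epoch has length $hnd_1\le16R+K^2$, so at least $e=\lfloor\log_8(T/(16R+K^2))\rfloor$ epochs fit. We may assume $e\ge1$.

Call \emph{gain} the quantity $1/2$ minus the loss. Collisions only reduce gains, so we may ignore them. Let $\nu_i$ be the expected total number of switches of the $m-1$ given players in epoch $i$. We compare expected gains over the first $j$ epochs.
\begin{enumerate}
\item The comparator takes the best arm of each group in epoch $j$. Its expected gain in earlier epochs is zero. A sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$ \cite{Sza76}. So the comparator gains at least $\frac12d_jhm\sqrt{n/2}$.
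\item The unrestricted player gains at most $\frac12hn\sum_{i\le j}d_i\le\frac12d_jh\cdot\frac87n$.
\item For any other player, the arm played in the first round of a batch has expected gain zero over that batch. Switching within a batch of epoch $i$ improves on that arm by at most $d_i$. So these players gain at most $\sum_{i\le j}d_i\nu_i$ in total.
\end{enumerate}
Since $\sqrt n/m\in[1/3,1/2]$, we have $m\sqrt{n/2}-\frac87n\ge m^2/16$. Therefore
\[
\frac{hm^2d_j}{32}-\sum_{i\le j}d_i\nu_i\le R\le\frac{hm^2d_j}{64},
\]
that is, $\sum_{i\le j}8^{i-j}\nu_i\ge hm^2/64$. Summing over $j\le e$ gives $\frac87\sum_{i\le e}\nu_i\ge ehm^2/64$. Hence $\sum_{i\le e}\nu_i\ge ehm^2/80$, which is the second claim. \qed

\section{Proof of Theorem \ref{thm:without}}\label{sec:without}
Cut time into $\lfloor T/d\rfloor$ blocks of length $d=\lfloor2R/\beta\rfloor+1\le3R/\beta$, and fix one block. Let $E$ be the event that, on the all-ones sequence, player $p$ stays on a single arm $a$ throughout this block. Both $E$ and $a$ are determined by the players' randomness.

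Modify the sequence by giving loss $0$, in this block only, to a uniformly random set $U$ of $m$ arms. Suppose that $E$ holds and $a\notin U$. As long as $p$ stays on $a$ she observes loss $1$, whatever the other players do. Her history is then the same as on the all-ones sequence, so she stays on $a$ for the whole block and loses $d$.

No round has negative regret against $U$. Hence $R\ge\beta d\,\P(E)$, which gives $\P(E)<1/2$. On the all-ones sequence, $p$ therefore switches in each block with probability more than $1/2$. Summing over the blocks completes the proof. \qed

\end{document}
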